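# Almost Optimal Query-Size Tradeoff for Online Coresets of Norm Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coresets for objectives $\sum_t N_t(\theta)^p$, where each $N_t$ is an arbitrary seminorm on $\mathbb R^d$ accessed through a linear optimization oracle. For every fixed $p\ge1$, we show that the best size attainable with $e^{\Theta(q)}$ queries is
$$\tilde\Theta\big(\epsilon^{-2}d^p/\min\{q,\sqrt d\}^{p-1}\big).$$
For squared losses, polynomially many queries therefore give size about $d^2$, and the optimal size $d^{3/2}$ costs $e^{\tilde\Theta(\sqrt d)}$ queries.

The lower bound holds for offline algorithms. The upper bound is attained by an *online* algorithm, which keeps or discards each example irrevocably and is correct against an *adaptive* adversary. As a special case, we obtain online spectral hypergraph sparsifiers of nearly linear size for adaptive streams of polynomial length.

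The algorithm builds on the scaled-and-clipped design that Zhang, Ji and Zhou introduced for batch linear contextual bandits. Its analysis uses a nonlinear counterpart of their concentration inequality with dynamic upper bounds.

## 1 Introduction

A coreset is a small reweighted subset of the training data that preserves the empirical loss of every model. For least squares and $\ell_p$ regression, coresets of nearly optimal size can be computed quickly. In many learning problems, however, one example is a whole set $X_t\subset\mathbb R^d$, and its loss is $N_t(\theta)^p$ with
$$N_t(\theta)=\max_{a\in X_t}|a^\top\theta| .$$
Every seminorm has this form. In adversarially robust regression, $X_t$ contains all perturbations of a data point, with the label as an extra coordinate. In multi-output regression, it encodes the norm in which the residual is measured. In learning with submodular hypergraphs [18], it is a base polytope. Two further difficulties arise in such problems.

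**Oracle Access.** The sets are often too large to list, although linear functions can be maximized over them. A *query* to example $t$ is a vector $z$. The answer is a vector $a_t(z)\in X_t\cup -X_t$ with $a_t(z)^\top z=N_t(z)$, so it reveals a value and a subgradient of $N_t$.

We assume that each $X_t$ is a compact subset of the Euclidean unit ball. As in online row sampling [9], we allow an additive slack $\kappa\in(0,1]$, on which our bounds depend polylogarithmically. Write
$$F_n(\theta)=\sum_{t\le n}N_t(\theta)^p,\qquad \|\theta\|_{(n)}=\big(F_n(\theta)+\kappa^p\|\theta\|_2^p\big)^{1/p}.$$

**Definition 1 (Coreset).** Weights $w_1,\dots,w_n\ge0$ form an *$\epsilon$-coreset* if $\tilde F_n=\sum_{t\le n}w_tN_t^p$ satisfies $|\tilde F_n(\theta)-F_n(\theta)|\le\epsilon\|\theta\|_{(n)}^p$ for all $\theta$. Its *size* is the number of nonzero weights.

**Adaptive Streams.** In interactive data collection, examples arrive one at a time, and later examples may depend on which earlier ones were kept.

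**Definition 2 (Online coreset).** In round $t=1,\dots,T$, an adversary who has seen $w_1,\dots,w_{t-1}$ chooses $X_t$. The algorithm queries $X_t$ and fixes $w_t$ permanently. It *maintains an $\epsilon$-coreset* if $(w_1,\dots,w_n)$ is an $\epsilon$-coreset for every $n\le T$.

Jambulapati, Lee, Liu and Sidford [13] gave an efficient offline algorithm with size $\tilde O(d/\epsilon^2)$ for $p=1$. For $1<p\le2$ they obtained nearly linear size under a uniform smoothness assumption, and asked whether it can be dropped. For general seminorms they proved the existence of coresets of size $\tilde O(d^{2-1/p}/\epsilon^2)$. This leaves open what an algorithm with a bounded number of queries can find.

For adaptive streams, the general method of Kenneth-Mordoch and Sapir [14] loses a factor $d$ in a union bound, and they asked whether the gap can be closed. Goranci et al. [11] closed it for least squares.

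We determine the size attainable with each query budget. We also show that irrevocable decisions and an adaptive adversary together cost only logarithmic factors.

### 1.1 Our Contributions and Technical Ingredients

Throughout, $p\ge1$ is fixed, $\epsilon,\delta\in(0,1/2)$, and $L=\ln(T/(\kappa\delta))$. Constants may depend on $p$, and a tilde hides powers of $L$.

#### 1.1.1 Optimal Query-Size Tradeoff

**Theorem 1.** *Let $1\le q\le\sqrt d$. Algorithm 1 uses $e^q\,\mathrm{poly}(T,L)$ queries and arithmetic operations per round. Against any adaptive adversary, with probability at least $1-\delta$, it maintains an $\epsilon$-coreset of size*
$$O\!\left(\frac{L^{3p+3}}{\epsilon^2}\cdot\frac{d^p}{q^{p-1}}\right).$$

The next theorem shows that this curve is optimal and that it is flat beyond $q=\sqrt d$.

**Theorem 2.** *There are constants $c,C>0$ such that the following holds for $\epsilon\le c$ and $C\ln(1/\epsilon)\le q\le\sqrt d$.*

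*(a) For some $T=\Theta(\epsilon^{-2}d^p/q^{p-1})$, every randomized offline algorithm making at most $e^q$ queries has an input of length $T$ on which, with probability at least $1/2$, it fails to output an $\epsilon$-coreset of size at most $T/10$.*

*(b) There is an input of $\Theta(\epsilon^{-2}dq^{p-1})$ sets, each with at most $e^q$ vectors, for which every $\epsilon$-coreset keeps more than half of the sets.*

Consider $T=\mathrm{poly}(d/\epsilon)$, $\epsilon\ge e^{-c\sqrt d}$ and $q\ge C\ln(d/\epsilon)$. The two theorems then give the tradeoff stated in the abstract. With polynomially many queries, the optimal size is $\tilde\Theta(d^p/\epsilon^2)$. In particular, the coresets shown to exist in [13] for $1<p\le2$ cannot be found with polynomially many queries.

At the other end of the curve the size is $\tilde\Theta(d^{(p+1)/2}/\epsilon^2)$. This is below $d^{2-1/p}/\epsilon^2$ for $1<p<2$, and it shows that nearly linear size is impossible for general seminorms when $p>1$.

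#### 1.1.2 A Scaled-and-Clipped Design for Implicit Sets

Zhang, Ji and Zhou [25], building on [22], process a stream of context sets with a matrix $M$ that starts polynomially small. From each set they take the vector longest in the $M^{-1}$-norm, clip it, and add its outer product to $M$. A determinant potential bounds the sum of the clipped squared lengths by $\tilde O(d)$, with no assumption on the sets.

Our procedure `Design` keeps the small initial matrix, the clipping and the potential. Our oracle cannot find the longest vector. We therefore replace its outer product by the Hessian of a Gaussian smoothing of $N_t^2/2$, which can be estimated from queries. For a set with one vector, this Hessian is exactly the outer product.

#### 1.1.3 A Concentration Inequality with Dynamic Scales

The matrix inequality of [25] allows the normalizing matrix to evolve with the data, without a union bound over its possible values. Our losses are not quadratic forms, so trace exponentials are unavailable. We use the following substitute.

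Let $\mathcal F_t$ be the history just before the $t$-th sampling decision. Suppose that $N_t$, a scale $\rho_t\ge0$ and a probability $\pi_t\in[1/T,1]$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, let $w_t=1/\pi_t$ with probability $\pi_t$, and $w_t=0$ otherwise.

A *predictor at precision $\gamma$* is a nonnegative sequence $u^\gamma_t$ determined by $\mathcal F_t$ and an independent random seed. It *tracks $\theta$ up to time $n$* if
$$N_t(\theta)-\rho_t/\gamma\le u_t^\gamma\le N_t(\theta)\qquad\text{for all }t\le n.$$

**Lemma 1.** *Let $\bar p=\min\{p,2\}$. Fix $b\ge1$, $\gamma_0\in[e^{-O(L)},T]$, and a predictor for each precision. Let $\mathcal E$ be an event on which, for all $n\le T$ and all $\theta$ with $\|\theta\|_{(n)}\le1$:*

*(i) $N_t(\theta)\le\rho_t/\gamma_0$ for all $t\le n$;*

*(ii) for every $\gamma\in[\gamma_0,T^5]$, the predictor $u^\gamma$ tracks $\theta$ up to time $n$ with probability at least $\exp(-b(\gamma/\gamma_0)^{\bar p})$ over its seed.*

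*Suppose $\pi_t\ge\min\{1,\alpha\rho_t^p\}$, where $\alpha\ge\max\{1,CL^3b\gamma_0^{-p}\epsilon^{-2}\}$ for a large constant $C$. Then, with probability at least $1-\delta/3$, either $\mathcal E$ fails or the weights form an $\epsilon$-coreset at all times.*

#### 1.1.4 Optimal Online Coresets for Explicit Sets

**Theorem 3.** *Let $1\le p\le2$, and let each $X_t$ be a list of at most $K$ vectors, where $K\ge3$. There is an algorithm with running time $\mathrm{poly}(K,T,L)$ that, against any adaptive adversary and with probability at least $1-\delta$, maintains an $\epsilon$-coreset of size $\tilde O(\epsilon^{-2}d\min\{\ln K,\sqrt d\}^{p-1})$.*

Theorem 2(b) gives a matching lower bound.

**Corollary 1.** *Given an adaptive stream of $T$ unweighted hyperedges on $d$ vertices, a polynomial-time online algorithm keeps $\epsilon^{-2}d\,\mathrm{polylog}(Td/\delta)$ of them and preserves the energy $\sum_e\max_{u,v\in e}(\theta_u-\theta_v)^2$ within $1\pm\epsilon$, for all $\theta$ and at all times, with probability at least $1-\delta$.*

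The online algorithm of [14] keeps $O(\epsilon^{-2}d^2\log T)$ hyperedges and preserves only cuts. Corollary 1 has smaller size when $\ln T\le d^c$, but not for exponentially long streams.

### 1.2 Related Works

#### 1.2.1 Coresets for Norm Losses

Embeddings of subspaces of $L_p$ [6] are the case of singleton sets. Besides [13], Manoj and Ovsiankin [19] obtain offline coresets of size $\tilde O(\epsilon^{-2}d^{\max\{1,p/2\}}\ln K)$ for explicit sets.

Our design may be viewed as an online form of the $\ell$-position [10]. Like [6], its analysis uses Pisier's $K$-convexity theorem [20]. Hessians of Gaussian smoothings also drive covariance updates in bandit convex optimization [16]. Hiding a spike in a Euclidean ball is the classical way to prove oracle lower bounds for the diameter of a convex body [8].

#### 1.2.2 Online Sampling

For oblivious streams, nearly optimal online sampling is known for least squares [9], $\ell_p$ losses [24] and hypergraphs [23]. Adaptive streams are studied in [7, 11, 14]. Merge-and-reduce also tolerates adaptivity [7, 14], but it revokes earlier decisions.

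Robust sampling was connected to online learning in [1]. Lemma 1 combines sequential chaining [21], PAC-Bayesian chaining [2], and the supermartingale of Bercu and Touati [5].

### 1.3 Organization

Section 2 fixes notation and Section 3 outlines the proofs. Section 4 proves Theorem 1 from two lemmas, which are established in Sections 5 and 6. Section 7 proves Theorem 2. Section 8 treats explicit sets, and Section 9 concludes. The standard facts we use are listed in Appendix A.

## 2 Preliminaries

**Seminorms.** Write $\|x\|_M=\sqrt{x^\top Mx}$ and $N_A(x)=\max_{a\in A}|a^\top x|$. For a seminorm $N$, the dual $N^*(a)=\sup\{a^\top x:N(x)\le1\}$ is a norm on $(\ker N)^\perp$. Oracle answers satisfy $N^*(a(z))\le1$. Ties are broken by a fixed measurable rule that is part of the example.

We call $N$ *$s$-smooth* if, for all $z$ and $x$,
$$N(z+x)^2+N(z-x)^2\le2N(z)^2+2sN(x)^2.$$

**Parameters.** We assume that $T\ge d/\epsilon^2$ and that $T$ exceeds a large constant, since otherwise we may keep every example. Let $C_{\rm P}\ge1$ be the constant of Fact 2 and let $C_0$ be a large constant. Set
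$$\Lambda=1+\sqrt{2\ln(6T)},\quad \lambda=2C_{\rm P}\Lambda\ln(2d),\quad D=C_0dL,$$
$$R=T^7,\quad\iota=T^{-16},\quad\delta'=\frac{\delta}{9T(2T)^T}.$$
Running times count real arithmetic operations, Gaussian draws and standard matrix factorizations.

## 3 Technical Overviews

### 3.1 Upper Bounds

Lemma 1 asks for a random predictor that follows the losses of any given $\theta$ with probability much larger than $e^{-d}$. The predictor must be specified before the geometry of the stream is known.

**Tracking in a Moving Geometry.** Let $M_t=M_{t-1}+B_t$ be the design. Suppose we observed $B_t^{1/2}x$ plus standard Gaussian noise in each round. Recursive least squares would then estimate $x$ with error distributed as $\mathcal N(0,M_t^{-1})$.

Our predictor does not know $x$, so it guesses these observations. Guessing around zero costs about $\|x\|_{M_t}^2$ in relative entropy, which is too much. Instead it guesses around a denoised version of its current estimate, using $N_t$ as a Lasso-type penalty. Because $B_t$ is a smoothed Hessian, $K$-convexity shows that the noise is small in the dual norm. The cost of a round then becomes linear in $N_t(x)$.

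**Discovering Vectors.** This cost is good enough at fine precisions. Coarse precisions correspond to models whose loss is concentrated on a few examples, and this is where the queries are spent.

We simulate about $e^q$ copies of the predictor and query the oracle at their positions. The answers form a finite set $A_t$ that accounts for every large value of $N_t$. A maximum of about $e^q$ linear functions is close to an $\tilde O(q)$-smooth seminorm, and a second design on the sets $A_t$ handles the coarse precisions.

### 3.2 Lower Bounds

We plant about $q/\epsilon^2$ examples and $e^q$ test models, so that half of the planted examples must be kept. Along each test direction, the planted sets have a spike and all other sets have a dent. Both have relative size $\sqrt{d/q}$, which $e^q$ queries cannot detect.

One planted example then weighs as much as $(d/q)^p$ ordinary ones. An algorithm that cannot locate the planted examples must keep a constant fraction of the input.

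## 4 Online Sampling: Algorithm and Size Analysis

The procedure `Design` receives seminorms $N_t\le\|\cdot\|_2$, one per round. It returns a width $\hat W_t\ge0$ and updates a positive definite matrix $M_t\succcurlyeq M_{t-1}$. It also defines a *tracker*: a random sequence $z_0,z_1,\dots$ in $\mathbb R^d$, driven by an independent seed, in which $z_t$ is computed from $z_{t-1}$ during round $t$. Trackers do not affect the design. Section 5 proves the following guarantee.

**Lemma 2.** *A round of `Design` and a step of a tracker each take $\mathrm{poly}(T,L)$ queries and operations. Given the past, each round is "accurate" with probability at least $1-\delta'$. If all rounds are accurate, then for every $n\le T$:*

*(a) $\sum_{t\le n}\min\{1,\hat W_t^p\}\le D$.*

*(b) For every $x$ with $\|x\|_{(n)}\le T^5$,*
$$\Pr_{\rm seed}\big[N_t(z_{t-1}-x)\le\Lambda\hat W_t\ \text{ for all }t\le n\big]\ge e^{-6-k(x)},$$
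*where $k(x)=4\lambda D^{1-1/p}\|x\|_{(n)}$. If $p\le2$ and all $N_t$ are $s$-smooth, this also holds with $k(x)=4\lambda s^{p-1}\|x\|_{(n)}^p$.*

*(c) If $p>2$ and $N_t(x)=|a_t^\top x|$ for all $t$, then $\hat W_t\ge\|a_t\|_{M_{t-1}^{-1}}$, and $\|x\|_{M_n}\le4D^{1/2-1/p}\|x\|_{(n)}$ for all $x$.*

For a large constant $C_1$, define
$$\gamma_*=\frac{q}{4\lambda D^{1-1/p}},\qquad\beta=\frac{q}{\gamma_*^p}=(4\lambda)^p\Big(\frac Dq\Big)^{p-1},\qquad\alpha=\frac{C_1L^3\beta}{\epsilon^2},$$
$$K=\big\lceil e^{q+6}(q+6+\ln(1/\delta'))\big\rceil,\qquad s=\ln K.$$
Since $s=q+O(L)$ and $q^2\le d$, we have $s\le D/q$.

---

**Algorithm 1** `OnlineCoreset`

Start two copies of `Design`, and mark the quantities of the second with a prime. Start $K$ independent trackers $z^1,\dots,z^K$ of the first copy. In round $t$:

1. Query $X_t$ at $z^1_{t-1},\dots,z^K_{t-1}$. Let $A_t$ be the list of answers.
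2. Feed $N_t$ to the first design to obtain $\hat W_t$. Advance the $K$ trackers.
3. Define a seminorm $N_t'$.
   - If $p\le2$, let $N'_t(x)=\big(\frac1{|A_t|}\sum_{a\in A_t}|a^\top x|^s\big)^{1/s}$.
   - If $p>2$, let $N_t'(x)=|a^\top x|$ for the $a\in A_t$ that maximizes $\|a\|_{(M'_{t-1})^{-1}}$.
4. Feed $N_t'$ to the second design to obtain $\hat W_t'$. Set $\rho_t=12\Lambda\max\{\hat W_t,\hat W'_t\}$.
5. Let $\pi_t$ be the least element of $\{1/T,2/T,\dots,1\}$ that is at least $\min\{1,\alpha\rho_t^p\}$. Set $w_t=1/\pi_t$ with probability $\pi_t$, and $w_t=0$ otherwise.

---

The seminorm $N'_t$ is explicit, so the second design needs no queries to $X_t$. We always have $N_t'\le N_{A_t}\le N_t$. For $p\le2$ we also have $N_{A_t}\le eN'_t$, and $N_t'$ is $s$-smooth by Fact 3. For $p>2$, Step 3 is the argmax rule of [25].

### 4.1 The Size Analysis: Proof of Theorem 1

The query and time bounds follow from Lemma 2, because $\ln(1/\delta')=O(TL)$.

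Let $\mathcal E$ be the event that both designs are accurate in all rounds and that
$$N_t(\theta)\le N_{A_t}(\theta)+6\Lambda\hat W_t/\gamma_*\qquad\text{for all $t$ and all $\theta$ with }\|\theta\|_{(t)}\le1.\tag{1}$$

**Lemma 3.** $\Pr[\mathcal E]\ge1-\delta/3$.

*Proof.* First fix the stream, and condition on an accurate run of the first design. Fix $t$, and put $r=\Lambda\hat W_t$ and $S=\{x:\|x\|_{(t)}\le\gamma_*\}$.

By Lemma 2(b), the $N_t$-ball of radius $r$ around any point of $S$ contains $z_{t-1}$ with probability at least $e^{-q-6}$. Take a maximal subset of $S$ whose pairwise $N_t$-distances exceed $2r$. Its balls are disjoint, so it has at most $e^{q+6}$ points. The probability that one of these balls contains none of the $K$ trackers is at most
$$e^{q+6}\exp(-Ke^{-q-6})\le\delta'.$$
Outside this event, every $x\in S$ has a tracker $z$ with $N_t(z-x)\le3r$. Then
$$a_t(z)^\top x\ge N_t(z)-N_t(z-x)\ge N_t(x)-6r,$$
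and taking $x=\gamma_*\theta$ gives (1). Hence, for a fixed stream, $\mathcal E$ fails with probability at most $3T\delta'$.

For adaptive streams we use the computation-paths argument of [4]. Fix the randomness of the adversary. The stream is then determined by the sequence of weights, so there are at most $(2T)^T$ possible streams. The event $\mathcal E$ depends only on the stream and on the random tape used in Steps 1–4. A union bound over the possible streams gives failure probability at most $3T\delta'(2T)^T=\delta/3$. ∎

We next verify conditions (i) and (ii) of Lemma 1 on $\mathcal E$. Let $\|\theta\|_{(n)}\le1$, so that (1) applies to $\theta$ for all $t\le n$. The predictors below use fresh trackers $z$ and $z'$ of the two designs, which exist only in the analysis. Write $(y)_+=\max\{y,0\}$.

#### 4.1.1 Fine Precisions

For $\gamma_*\le\gamma\le T^5$, let
$$u_t^\gamma=\big(N_t(z_{t-1})-\Lambda\hat W_t\big)_+/\gamma .$$
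On the event of Lemma 2(b) for $x=\gamma\theta$, we have $N_t(\theta)-2\Lambda\hat W_t/\gamma\le u_t^\gamma\le N_t(\theta)$. Thus $u^\gamma$ tracks $\theta$ with probability at least
$$\exp(-6-q\gamma/\gamma_*).\tag{2}$$

#### 4.1.2 Coarse Precisions

**Case I: $p\le2$.** For $\gamma<\gamma_*$, let
$$u_t^\gamma=\big(N_{A_t}(z'_{t-1})-e\Lambda\hat W'_t\big)_+/\gamma.\tag{3}$$
Apply the smooth case of Lemma 2(b) to the second design, with $x=\gamma\theta$. With probability at least $\exp(-6-4\lambda s^{p-1}\gamma^p)$, we have $N_{A_t}(z'_{t-1}-\gamma\theta)\le e\Lambda\hat W_t'$ for all $t\le n$. On this event, (1) gives
$$N_t(\theta)\ge u_t^\gamma\ge N_{A_t}(\theta)-\frac{2e\Lambda\hat W'_t}{\gamma}\ge N_t(\theta)-\frac{\rho_t}{\gamma}.$$
Note that $4\lambda s^{p-1}\le\beta$, and that $q\gamma/\gamma_*\le\beta\gamma^p$ for $\gamma\ge\gamma_*$. Together with (2), this shows that for every $\gamma\in(0,T^5]$,
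$$\Pr_{\rm seed}[u^\gamma\text{ tracks }\theta\text{ up to time }n]\ge\exp(-6-\beta\gamma^p).\tag{4}$$

Set $\gamma_0=e^{-7}\beta^{-1/p}$ and $b=7$. Then (4) implies (ii).

It also implies (i). Suppose that $N_t(\theta)>\rho_t/\gamma_0$. Let $\gamma=\beta^{-1/p}$ and $m=\lfloor e^7\rfloor$. By (4), $u^\gamma$ tracks each of the points $i\theta/m$, for $i=0,\dots,m$, with probability at least $e^{-7}$. These events are disjoint, because $N_t(\theta)/m>\rho_t/\gamma$. This is impossible, since $m+1>e^7$.

**Case II: $p>2$.** Set $\gamma_0=\gamma_*$ and $b=7q$. Then (2) implies (ii). By the choice in Step 3, Lemma 2(c), and $q\le\sqrt D$,
$$N_{A_t}(\theta)\le\hat W_t'\,\|\theta\|_{M'_{t-1}}\le4\hat W'_tD^{1/2-1/p}\le\hat W_t'/\gamma_*.$$
Combined with (1), this gives (i).

#### 4.1.3 Combining the Bounds

In both cases $\gamma_0\in[e^{-O(L)},T]$ and $b\gamma_0^{-p}=O(\beta)$. By Lemmas 1 and 3, with probability at least $1-2\delta/3$, the event $\mathcal E$ holds and the algorithm maintains an $\epsilon$-coreset.

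On $\mathcal E$, Lemma 2(a) gives
$$\sum_t\pi_t\le1+2\alpha(12\Lambda)^pD=O\big(\epsilon^{-2}L^{3p+3}d^p/q^{p-1}\big).$$
Finally, $\exp\big(\sum_{t\le n}(\mathbb I[w_t>0]-2\pi_t)\big)$ is a supermartingale. So the size is at most $2\sum_t\pi_t+\ln(3/\delta)$, except with probability $\delta/3$. This proves Theorem 1. ∎

## 5 Learning the Design

Let $M_0=\kappa^2T^{-10}\mathbf I$. In round $t$, let $g\sim\mathcal N(0,M_{t-1}^{-1})$ and define
$$W_t^2=\mathbb E\,N_t(g)^2,\qquad H_t=\mathbb E\big[N_t(g)\,a_t(g)\,g^\top\big]M_{t-1}.$$

---

**Algorithm 2** `Design`, round $t$

1. Estimate $W_t^2$ and $H_t$ by sample means over independent copies of $g$.
2. Let $\hat W_t$ be $3/2$ times the square root of the first mean. Clip it: $\tau_t=\min\{1,\hat W_t^p\}$.
3. Form the plug-in estimate of $M_{t-1}^{-1/2}H_tM_{t-1}^{-1/2}/W_t^2$, and let $P_t$ be its Frobenius projection onto the PSD cone.
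4. Set $B_t=\tau_tM_{t-1}^{1/2}P_tM_{t-1}^{1/2}$ and $M_t=M_{t-1}+B_t$.

---

Define $B_t^\circ=\tau_tH_t/W_t^2$ and $c_t=\tau_t/\hat W_t$. If $N_t\equiv0$, all of these quantities are set to zero, $M_t=M_{t-1}$, and the bounds below are trivial. The round is *accurate* if
$$W_t\le\hat W_t\le2W_t\qquad\text{and}\qquad\big\|M_{t-1}^{-1/2}(B_t-B_t^\circ)M_{t-1}^{-1/2}\big\|_{\rm op}\le\iota .$$

The seed of a tracker is a sequence $\omega_0,\omega_1,\dots$ of independent standard Gaussian vectors. The tracker is
$$z_0=M_0^{-1/2}\omega_0,\qquad z_t=M_t^{-1}\big(M_{t-1}z_{t-1}+B_t\,y_t(z_{t-1})+B_t^{1/2}\omega_t\big).\tag{5}$$
Here $y_t$ is a denoiser. If $\|z\|_{M_{t-1}}>2R$, then $y_t(z)=0$. Otherwise $y_t(z)$ is the output of $\mathrm{poly}(T)$ steps of the projected subgradient method for
$$\phi(y)=\tfrac12y^\top B_ty-y^\top B_tz+\lambda c_tN_t(y)\qquad\text{on the ball }\|y\|_{M_{t-1}}\le R .$$

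### 5.1 Analysis: Proof of Lemma 2

We begin with the properties of the smoothed Hessian.

**Lemma 4.** *The matrix $H_t$ is symmetric and PSD, and:*

1. $\mathrm{Tr}(M_{t-1}^{-1}H_t)=W_t^2$;
2. $x^\top H_tx\le W_tN_t(x)\|x\|_{M_{t-1}}$;
3. *if $N_t$ is $s$-smooth, then* $x^\top H_tx\le sN_t(x)^2$;
4. $\big(\mathbb E\,N_t^*(H_tg)^2\big)^{1/2}\le C_{\rm P}\ln(2d)\,W_t$.

*Proof.* Drop the subscripts. The convex function $\psi(x)=\frac12\mathbb E\,N(x+g)^2$ has gradient $\mathbb E[N(x+g)a(x+g)]$. Differentiating the Gaussian density gives $\nabla^2\psi(0)=H$, so $H$ is symmetric and PSD.

Item 1 follows from $a(g)^\top g=N(g)$. For item 2, Cauchy–Schwarz gives
$$x^\top Hx\le N(x)\,\mathbb E\big[N(g)\,|g^\top Mx|\big]\le N(x)W\|x\|_M.$$
For item 3, smoothness gives $\psi(hx)+\psi(-hx)-2\psi(0)\le sh^2N(x)^2$, and we let $h\to0$.

For item 4, apply Fact 2 to $f(g)=N(g)a(g)$, with values in $((\ker N)^\perp,N^*)$. The linear part of $f$ is $Hg$, and $N^*(f(g))\le N(g)$. ∎

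**Accuracy and cost.** Work in coordinates in which $M_{t-1}=\mathbf I$. Every oracle answer $a$ satisfies $\|a\|_2^2=\mathbb E(a^\top g)^2\le W_t^2$. By Fact 1, the variable $N_t(g)/W_t$ is sub-Gaussian with an absolute constant. Hence $N_t(g)^2/W_t^2$ and all entries of $N_t(g)a_t(g)g^\top/W_t^2$ are sub-exponential with an absolute constant.

By Bernstein's inequality, $\mathrm{poly}(T)\ln(1/\delta')$ samples estimate all their means within $\iota/(10d)$, with probability at least $1-\delta'$. Projection onto the PSD cone cannot increase the Frobenius error, so the round is then accurate.

In an accurate round, $\phi$ is convex and $(6R+\lambda)$-Lipschitz on the ball of radius $R$. So $\mathrm{poly}(T)$ subgradient steps minimize it within $1/T$.

From now on, all rounds are accurate. Since $\hat W_t\ge\tau_t^{1/p}$, we have $c_t\le\tau_t^{1-1/p}\le1$. Items 2 and 3 of Lemma 4 give
$$x^\top B_t^\circ x\le2c_tN_t(x)\|x\|_{M_{t-1}},\tag{6}$$
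$$x^\top B_t^\circ x\le4s\tau_tN_t(x)^2/\hat W_t^2\qquad\text{if $N_t$ is $s$-smooth}.\tag{7}$$
Accuracy and $T\iota\le1/2$ give
$$\|x\|_{M_n}^2\le2\|x\|_{M_0}^2+2\sum_{t\le n}x^\top B_t^\circ x.\tag{8}$$

**Part (a).** Substitute (6) in (8) and divide by $\|x\|_{M_n}$. This gives
$$\|x\|_{M_n}\le2\|x\|_{M_0}+4\sum_{t\le n}N_t(x)\le6T\min\{\|x\|_2,\|x\|_{(n)}\}.\tag{9}$$
By item 1 of Lemma 4, $\mathrm{Tr}(M_{t-1}^{-1}B_t)\ge\tau_t-d\iota$. Therefore
$$\ln\frac{\det M_t}{\det M_{t-1}}\ge\ln\big(1+\mathrm{Tr}(M_{t-1}^{-1}B_t)\big)\ge\frac{\tau_t-d\iota}2 .$$
Summing and using (9), we obtain $\sum_t\tau_t\le2d\ln(36T^{12}/\kappa^2)+1\le D$.

**Part (c).** Here $W_t=\|a_t\|_{M_{t-1}^{-1}}$ and $N_t$ is $1$-smooth. By (7), Hölder's inequality and part (a),
$$\sum_{t\le n}x^\top B_t^\circ x\le4\sum_{t\le n}\tau_t^{1-2/p}N_t(x)^2\le4D^{1-2/p}\|x\|_{(n)}^2.$$
Now (8) gives $\|x\|^2_{M_n}\le10D^{1-2/p}\|x\|_{(n)}^2$.

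**Part (b).** Fix $x$ with $\|x\|_{(n)}\le T^5$. Then $\|x\|_{M_0}\le1$, and $\|x\|_{M_n}\le R$ by (9). Call a vector $G$ *typical for round $t$* if
$$N_t(G)\le\Lambda\hat W_t,\qquad N_t^*(B_t^\circ G)\le\lambda c_t,\qquad\|G\|_{M_{t-1}}\le R .$$
By Fact 1 and item 4 of Lemma 4, a vector with law $\mathcal N(0,M_{t-1}^{-1})$ is typical with probability at least $1-1/(2T)$. Put
$$m_t=\min\{x^\top B_t^\circ x,\ 4\lambda c_tN_t(x)\}.$$
The next lemma is the usual slow-rate oracle inequality for norm-penalized least squares (see, e.g., [15]).

**Lemma 5.** *If $t\le n$ and $z-x$ is typical for round $t$, then $\|y_t(z)-x\|_{B_t}^2\le m_t+3/T$.*

*Proof.* Let $G=z-x$ and $y=y_t(z)$. We have $\|z\|_{M_{t-1}}\le2R$, and both $v=0$ and $v=x$ are feasible. Rearranging $\phi(y)\le\phi(v)+1/T$ gives
$$\tfrac12\|y-x\|_{B_t}^2\le\tfrac12\|v-x\|_{B_t}^2+(B_tG)^\top(y-v)+\lambda c_t\big(N_t(v)-N_t(y)\big)+\tfrac1T .$$
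By typicality and accuracy,
$$(B_tG)^\top(y-v)\le\lambda c_t\big(N_t(y)+N_t(v)\big)+2\iota R^2.$$
Hence
$$\|y-x\|_{B_t}^2\le\|v-x\|_{B_t}^2+4\lambda c_tN_t(v)+4\iota R^2+2/T .$$
Take $v=x$, or take $v=0$ and use $\|x\|_{B_t}^2\le x^\top B_t^\circ x+\iota R^2$. The claim follows because $5\iota R^2\le1/T$. ∎

We now shift the law of the seed, in the spirit of the Gaussian proof of the dual Sudakov inequality [17]. Let $\xi_0,\dots,\xi_n$ be independent standard Gaussian vectors, and define
$$G_t=M_t^{-1}\Big(M_0^{1/2}\xi_0+\sum_{1\le j\le t}B_j^{1/2}\xi_j\Big)\sim\mathcal N(0,M_t^{-1}).$$
Let $\mathsf P$ be the standard Gaussian law of $(\omega_0,\dots,\omega_n)$. Let $\mathsf Q$ be the law of
$$\omega_0=\xi_0+M_0^{1/2}x,\qquad\omega_t=\xi_t+h_t,$$
where $h_t=B_t^{1/2}(x-y_t(z_{t-1}))$ if $z_{t-1}-x$ is typical for round $t$, and $h_t=0$ otherwise.

The shift $h_t$ is a function of $\omega_0,\dots,\omega_{t-1}$. By the chain rule and Lemma 5,
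$$2\,\mathrm{KL}(\mathsf Q\|\mathsf P)=\|x\|_{M_0}^2+\sum_{t\le n}\mathbb E_{\mathsf Q}\|h_t\|_2^2\le4+\sum_{t\le n}m_t.$$

With probability at least $1/2$, the vector $G_{t-1}$ is typical for round $t$ for all $t\le n$. In that case, induction on (5) gives $z_t=x+G_t$ for all $t\le n$. So the event $E$ in part (b) has $\mathsf Q(E)\ge1/2$. Data processing gives $\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\mathsf Q(E)\ln(1/\mathsf P(E))-\ln2$, and therefore
$$\mathsf P(E)\ge\exp\Big(-6-\sum_{t\le n}m_t\Big).$$

It remains to bound the sum. By Hölder's inequality and part (a),
$$\sum_{t\le n}m_t\le4\lambda\sum_{t\le n}\tau_t^{1-1/p}N_t(x)\le4\lambda D^{1-1/p}\|x\|_{(n)}.$$
In the smooth case with $p\le2$, bound the minimum by a weighted geometric mean and use (7):
$$m_t\le\Big(\frac{4s\tau_tN_t(x)^2}{\hat W_t^2}\Big)^{p-1}\Big(\frac{4\lambda\tau_tN_t(x)}{\hat W_t}\Big)^{2-p}=4s^{p-1}\lambda^{2-p}\,\frac{\tau_t}{\hat W_t^p}\,N_t(x)^p\le4\lambda s^{p-1}N_t(x)^p .$$
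Summing over $t$ completes the proof of Lemma 2. ∎

## 6 Proof of the Concentration Inequality with Dynamic Scales (Lemma 1)

Let $\gamma_j=2^j\gamma_0$, and let $J=O(L)$ be the least index with $\gamma_J\ge T^4$. Put $u_t^0=0$. For $1\le j\le J$, let $u^j$ be the predictor at precision $\gamma_j$, with independent seeds for different $j$. Define
$$\Delta_t^j=(u_t^{j+1})^p-(u_t^j)^p,\qquad\zeta_t=w_t-1,\qquad v_t=\zeta_t^2+\mathbb E[\zeta_t^2\mid\mathcal F_t].$$

**A mixture of supermartingales.** For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, $(1+y+y^2/2)(1-y+y^2/2)\ge1$ and $1-y+y^2/2\le e^{-y+y^2/2}$. So for fixed seeds and either sign,
$$Z_n^{j,\pm}=\exp\Big(\pm\eta_j\sum_{t\le n}\zeta_t\Delta_t^j-\frac{\eta_j^2}2\sum_{t\le n}v_t(\Delta_t^j)^2\Big),\qquad\eta_j=\frac{\epsilon\alpha\gamma_0^p2^{j\bar p}}{4p^2J},$$
is a nonnegative supermartingale starting at $1$. The same is true of its average over the seeds. By Ville's inequality, with probability at least $1-\delta/3$,
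$$\mathbb E_{\rm seeds}Z_n^{j,\pm}\le6J/\delta\qquad\text{for all }n\le T,\ 0\le j<J,\text{ and both signs}.\tag{10}$$

Assume (10) and $\mathcal E$, and fix $n$ and $\theta$. By homogeneity we may take $\|\theta\|_{(n)}=1$. Abbreviate $N_t=N_t(\theta)$, $F=F_n(\theta)\le1$ and $\tilde F=\tilde F_n(\theta)$.

Let $E_j$ be the set of seeds for which $u^j$ tracks $\theta$ at precision $\gamma_j$. By (i), $E_0$ is certain. By (ii), $\Pr[E_j]\ge\exp(-b2^{j\bar p})$. Define $\bar u_t^j=\mathbb E_{\rm seed}[(u_t^j)^p\mid E_j]$.

**One link of the chain.** On $E_j\times E_{j+1}$, both predictors lie in $[(N_t-\rho_t/\gamma_j)_+,N_t]$. Using (i) in the last step,
$$(\Delta_t^j)^2\le p^2N_t^{2p-2}\min\{N_t,\rho_t/\gamma_j\}^2\le p^2N_t^{2p-\bar p}(\rho_t/\gamma_j)^{\bar p}\le p^2N_t^p\,\rho_t^p\,\gamma_0^{-p}2^{-j\bar p}.$$
If $\pi_t=1$, then $v_t=0$. Otherwise $\rho_t^p\le\pi_t/\alpha$ and $v_t\le(w_t+2)/\pi_t$. Hence, on $E_j\times E_{j+1}$,
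$$\frac{\eta_j}2\sum_{t\le n}v_t(\Delta_t^j)^2\le\frac{\epsilon}{8J}(\tilde F+2).$$

Restrict the average in (10) to $E_j\times E_{j+1}$ and apply Jensen's inequality. This gives
$$\mathbb E_{\rm seeds}\big[\ln Z_n^{j,\pm}\mid E_j\times E_{j+1}\big]\le5b2^{j\bar p}+\ln(6J/\delta).$$
By the assumption on $\alpha$, the right side is at most $\eta_j\epsilon/(8J)$. Therefore
$$\Big|\sum_{t\le n}\zeta_t(\bar u_t^{j+1}-\bar u_t^j)\Big|\le\frac{\epsilon}{8J}(\tilde F+3).\tag{11}$$

**Summing the links.** If $\zeta_t\ne0$, then $\pi_t<1$ and so $\rho_t\le1$. Since $N_t\le1$, we then have $0\le N_t^p-\bar u_t^J\le pT^{-4}$. Also $|\zeta_t|\le T$. It follows that
$$\Big|\sum_{t\le n}\zeta_t(N_t^p-\bar u_t^J)\Big|\le pT^{-2}\le\epsilon/8.$$
Add (11) over $0\le j<J$, recalling that $\bar u_t^0=0$. We obtain
$$|\tilde F-F|\le\frac\epsilon8(\tilde F+4)\le\frac\epsilon8\big(|\tilde F-F|+5\big).$$
Hence $|\tilde F-F|\le\epsilon$. ∎

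## 7 Size Lower Bound for Algorithms with Few Queries

Both parts of Theorem 2 use the following family of sign patterns.

**Lemma 6.** *Let $\epsilon\le c$ and $r\ge C\ln(1/\epsilon)$. There are an even integer $\ell=\Theta(r/\epsilon^2)$ and a set $\mathcal P=-\mathcal P\subset\{\pm1\}^\ell$ with $|\mathcal P|\le e^r$ such that the following holds.*

*Let $I$ be a set of $\ell$ examples in an input, indexed by $1,\dots,\ell$. Suppose there are unit vectors $\theta_\sigma$, for $\sigma\in\mathcal P$, such that:*

- *for $i\in I$, the value $N_i(\theta_\sigma)$ is $1$ if $\sigma_i=1$ and $1/2$ if $\sigma_i=-1$;*
- *for $t\notin I$, the value $N_t(\theta_\sigma)$ does not depend on $\sigma$, and $\sum_{t\notin I}N_t(\theta_\sigma)^p\le\ell$.*

*Then every $\epsilon$-coreset keeps more than half of $I$.*

*Proof.* Let $v\in\mathbb R^\ell$ have at least $\ell/2$ coordinates equal to $-1$, and let $\sigma$ be a uniform sign vector. By Fact 4, a fixed choice of $\ell/2$ such coordinates contributes more than $12\epsilon\ell$ to $v^\top\sigma$ with probability at least $c'e^{-C'\epsilon^2\ell}$. Independently, the other coordinates contribute a nonnegative amount with probability at least $1/2$.

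Choose $\ell$ to be a small multiple of $r/\epsilon^2$. Then every such halfspace $\{\sigma:v^\top\sigma>12\epsilon\ell\}$ has measure at least $e^{-r/4}$. By Fact 5, some set of $O(\ell re^{r/4})$ sign vectors meets all of them. Let $\mathcal P$ consist of these vectors and their negatives. Since $r\ge C\ln(1/\epsilon)$, we have $|\mathcal P|\le e^r$.

Now let $w$ be an $\epsilon$-coreset. Its error at each $\theta_\sigma$ is at most $3\epsilon\ell$ in absolute value. The errors at $\theta_\sigma$ and $\theta_{-\sigma}$ differ by exactly $(1-2^{-p})\sum_{i\in I}(w_i-1)\sigma_i$. So $\sum_{i\in I}(w_i-1)\sigma_i\le12\epsilon\ell$ for every $\sigma\in\mathcal P$. By the choice of $\mathcal P$, fewer than $\ell/2$ of these weights are zero. ∎

*Proof of Theorem 2(a).* Apply Lemma 6 with $r=q$. Let $\nu=\sqrt{6q/d}$, which is at most $1/2$ because $d\ge q^2$ and $q$ is large. Let $T=\ell\lfloor\nu^{-2p}\rfloor=\Theta(\epsilon^{-2}d^p/q^{p-1})$.

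Draw independent uniform unit vectors $\theta_\sigma$, for $\sigma\in\mathcal P$, and a uniform set $I$ of $\ell$ positions. Define
$$X^0=\{a:\|a\|_2\le\nu,\ |a^\top\theta_\sigma|\le\nu^2\text{ for all }\sigma\in\mathcal P\}.$$
For $t\notin I$, let $X_t=X^0$. For $i\in I$, let
$$X_i=X^0\cup\{\theta_\sigma:\sigma_i=1\}\cup\{\theta_\sigma/2:\sigma_i=-1\}.$$

For a fixed $z\ne0$, the spherical cap bound gives
$$\Pr\big[|z^\top\theta_\sigma|\ge\nu\|z\|_2\big]\le2e^{-d\nu^2/2}=2e^{-3q}.\tag{12}$$
So, except with probability $2e^{-q}$, all inner products between distinct $\theta_\sigma$ are at most $1/2$ in absolute value. Since $\nu^2\theta_\sigma\in X^0$, we have $N_t(\theta_\sigma)=\nu^2$ for $t\notin I$. The hypotheses of Lemma 6 then hold, and every $\epsilon$-coreset keeps more than half of $I$.

Next, run the algorithm on the reference input in which every set is the Euclidean ball of radius $\nu$. Its queries and its output are independent of $I$ and of the vectors $\theta_\sigma$. We may assume that it never queries $0$.

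By (12), except with probability $2e^{-q}$, each of its queries $z$ satisfies $|z^\top\theta_\sigma|<\nu\|z\|_2$ for all $\sigma$. For such a query, the unique answer from every $X_t$ is $\nu z/\|z\|_2$, just as in the reference input. The algorithm then produces the same output on both inputs.

By Markov's inequality, a fixed set of at most $T/10$ positions contains half of $I$ with probability at most $1/5$. So the algorithm succeeds with probability at most $1/5+4e^{-q}<1/2$ on the random input. The same bound therefore holds for some fixed input. ∎

*Proof of Theorem 2(b).* Let $k$ be the largest even integer with $3^k\le e^q$, and let $m=\lfloor d/k\rfloor\ge k$. Index $km$ of the coordinates by $[k]\times[m]$. A *word* $g\in[m]^k$ occupies the coordinates $(j,g_j)$. Let $o_{gh}$ be the number of coordinates shared by the words $g$ and $h$.

For independent uniform words, $o_{gh}$ is binomial with mean $k/m\le1$. Hence $\mathbb E\,o_{gh}^p\le(k/m)\sum_{j\ge1}j^p/j!$. Draw $\lceil c'mk^{p-1}\rceil$ words, where $c'$ is a small constant. By Markov's inequality, each word satisfies
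$$\sum_{h\ne g}o_{gh}^p\le(k/2)^p\tag{13}$$
with probability at least $1/2$. So there is a collection of $\Theta(mk^{p-1})$ words that all satisfy (13). In particular, $o_{gh}\le k/2$ for $g\ne h$.

Apply Lemma 6 with $r=k/20$. By Hoeffding's inequality, there are vectors $\chi_\sigma\in\{\pm1\}^k$, for $\sigma\in\mathcal P$, with $|\chi_\sigma^\top\chi_{\sigma'}|\le k/2$ whenever $\sigma\ne\sigma'$. For each word $g$ and each $i\in[\ell]$, place the following set on the coordinates of $g$:
$$X_{g,i}=\frac1{\sqrt k}\Big(\{\chi_\sigma:\sigma_i=1\}\cup\{a\in\{0,\pm1\}^k:\|a\|_1\le k/2\}\Big).$$
Each set has at most $3^k$ vectors, and there are $\Theta(mk^{p-1}\ell)=\Theta(\epsilon^{-2}dq^{p-1})$ sets.

Fix $g$, and let $\theta_\sigma$ be $\chi_\sigma/\sqrt k$ placed on the coordinates of $g$. Then $N_{g,i}(\theta_\sigma)$ equals $1$ or $1/2$ according to $\sigma_i$. For $h\ne g$, we have $N_{h,i}(\theta_\sigma)=o_{gh}/k$, which does not depend on $\sigma$. By (13), Lemma 6 applies to the $\ell$ examples of $g$. Every $\epsilon$-coreset therefore keeps more than half of the examples of each word. ∎

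## 8 Extension to Explicit Sets

### 8.1 The Algorithm

*Proof of Theorem 3.* If $\ln K\ge\sqrt d$, use Theorem 1 with $q=\sqrt d$. Since $e^q\le K$, the running time is polynomial.

Otherwise, run Algorithm 1 without the first design and its trackers. Use $A_t=X_t$, $\hat W_t=0$, $s=\max\{2,\ln K\}$ and $\beta=4\lambda s^{p-1}$.

Inequality (1) now holds with no error term. Hence the predictor (3) satisfies (4) at every precision, and Case I of Section 4.1.2 verifies the hypotheses of Lemma 1. As in Section 4.1.3, the size is $O(\alpha\Lambda^pD)=\tilde O(\epsilon^{-2}d(\ln K)^{p-1})$. ∎

### 8.2 Hypergraphs

*Proof of Corollary 1.* Represent a hyperedge $e$ by the set $\{(\mathbf e_u-\mathbf e_v)/\sqrt2:u,v\in e\}$, which has at most $d^2$ vectors. Apply Theorem 3 with $p=2$, $\kappa=d^{-2}$ and accuracy $\epsilon/2$.

Fix $n$ and $\theta$. On each connected component at time $n$, shift $\theta$ by a constant so that it vanishes at one vertex. This changes neither $F_n(\theta)$ nor $\tilde F_n(\theta)$. Every vertex is now joined to a zero of $\theta$ by fewer than $d$ hyperedges, so $|\theta_u|\le d\sqrt{2F_n(\theta)}$.

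For $d\ge2$, it follows that $\kappa^2\|\theta\|_2^2\le F_n(\theta)$. The error is therefore at most $\epsilon F_n(\theta)$. ∎

## 9 Conclusion

We have determined, up to logarithmic factors, how the size of a coreset for $p$-th powers of seminorms depends on the number of oracle queries. The same curve governs offline algorithms and online algorithms facing an adaptive adversary. The upper bound combines a scaled-and-clipped design with a denoised tracker that follows the design as it evolves.

We did not optimize the logarithmic factors or the polynomial overhead in time and memory, and the latter is large. It would be interesting to reach size $\tilde O(d^p/\epsilon^2)$ with polylogarithmically many queries per example, and to treat non-homogeneous losses such as the Huber loss.

## A Technical Lemmas

**Fact 1 (Gaussian concentration [17]).** For a centered Gaussian vector $g$, a seminorm $N$ and $u\ge0$,
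$$\Pr\big[N(g)>(1+u)(\mathbb E\,N(g)^2)^{1/2}\big]\le e^{-u^2/2}.$$

**Fact 2 ($K$-convexity [20, Chapter 2]).** There is an absolute constant $C_{\rm P}$ with the following property. Let $g\sim\mathcal N(0,M^{-1})$, and let $f(g)$ be square integrable with values in a normed space of dimension at most $d$. Its linear part $f_1(z)=\mathbb E[f(g)\,g^\top Mz]$ satisfies
$$\big(\mathbb E\|f_1(g)\|^2\big)^{1/2}\le C_{\rm P}\ln(2d)\,\big(\mathbb E\|f(g)\|^2\big)^{1/2}.$$

**Fact 3 (Smoothness of $L_s$ [3]).** For $s\ge2$ and $f,h\in L_s$,
$$\|f+h\|_s^2+\|f-h\|_s^2\le2\|f\|_s^2+2(s-1)\|h\|_s^2.$$

**Fact 4 (Reverse Chernoff bound).** There are absolute constants $c',C'>0$ such that, for $0<u\le1/4$, a sum of $n$ independent uniform signs exceeds $un$ with probability at least $c'e^{-C'u^2n}$.

**Fact 5 ($\varepsilon$-net theorem [12]).** For every finitely supported probability measure on $\mathbb R^\ell$ and every $\mu\in(0,1/2)$, some set of $O(\ell\mu^{-1}\ln(1/\mu))$ points of its support meets every halfspace of measure at least $\mu$.
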